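# A Short Convergence Proof for a Cyclic Split Variational Inclusion Scheme under Bauschke's Condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of the strong convergence theorem of Dilshad, Aljohani, and Akram for a split variational inclusion and finitely many nonexpansive mappings in Hilbert spaces. Their cyclic scheme is shown to be the diagonal of the viscosity iteration of a single mapping on a space of periodic sequences. As in their theorem, we assume that a common solution exists and that the control sequence tends to zero, is not summable, and has bounded variation. Their fixed-point condition is taken in the order in which the mappings are applied, which is the order used in their proof. With the opposite order, which appears in their statement, the theorem fails for three mappings on the real line. If the fixed-point condition is dropped, the same proof shows that the iterates approach a periodic orbit.

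## 1. Introduction

Throughout, $\mathcal H_1$ and $\mathcal H_2$ are real Hilbert spaces, $A:\mathcal H_1\to\mathcal H_2$ is bounded and linear, and $G_i:\mathcal H_i\to2^{\mathcal H_i}$ $(i=1,2)$ are maximal monotone. The mappings $T_1,\dots,T_M:\mathcal H_1\to\mathcal H_1$ are nonexpansive, and $f:\mathcal H_1\to\mathcal H_1$ is a contraction with constant $\kappa\in(0,1)$. The fixed-point problem asks for a point of $\bigcap_{n=1}^M\operatorname{Fix}(T_n)$.

For one mapping $T$, Moudafi [1] introduced the viscosity iteration

$$x_{k+1}=\alpha_kf(x_k)+(1-\alpha_k)Tx_k,\tag{1}$$

which is Halpern's iteration [2] when $f$ is constant. It converges strongly if $T$ has a fixed point and

$$\alpha_k\in(0,1),\qquad\alpha_k\to0,\qquad\sum_k\alpha_k=\infty,\qquad\sum_k|\alpha_k-\alpha_{k-1}|<\infty.\tag{2}$$

This is due to Wittmann [3] for constant $f$ and to Xu [4] in general. Bauschke [5] extended Wittmann's theorem to mappings applied cyclically. He assumed that $T_M\circ\cdots\circ T_1$ and each of its cyclic rotations fix only the common fixed points. For viscosity versions of his theorem, see [6–8].

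The split variational inclusion problem grew out of the work of Censor et al. [9] and Moudafi [10]. It asks for a point of

$$\Xi=\{x\in\mathcal H_1:0\in G_1(x),\ 0\in G_2(Ax)\}.$$

Byrne et al. [11] treated it by means of the operator

$$S=J_\lambda^{G_1}\bigl[I+\mu A^*(J_\lambda^{G_2}-I)A\bigr],\qquad J_\lambda^G=(I+\lambda G)^{-1}.\tag{3}$$

Kazmi and Rizvi [12] combined $S$ with (1). Dilshad, Aljohani, and Akram [13, Theorem 12] extended their result to a cyclic scheme for $T_1,\dots,T_M$.

The shortest route to the latter theorem that we can assemble from the literature applies the cyclic viscosity theorem to the mappings $T_nS$. That route leaves the main work inside the cyclic theorem. Its proof reworks the argument for one mapping: it compares iterates $M$ steps apart, accumulates errors over a period, passes to a subsequence within one residue class, and identifies the fixed points of every rotated composition (see [5, 7, 14]).

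We replace all of these steps with one identity. The cyclic scheme $\{u_k\}$ satisfies $u_k=\mathbf x_k(k)$, where $\{\mathbf x_k\}$ is the iteration (1) for a single nonexpansive mapping on the $M$-periodic sequences in $\mathcal H_1$. Only the theorem for one mapping is then needed, and we prove it in full. The split problem enters through one inequality and needs no asymptotic estimates of its own.

Describing cycles as fixed points in a product space with a circular shift is a known device in the study of periodic projections [15, 16]. The argument that distances around a cycle must be equal is also classical; compare [17]. Our contribution is to lift the iteration itself, together with its varying parameters. We are not aware of an earlier use of this reduction.

One correction to the statement in [13] is necessary. Its Condition C is printed for $T_1\circ\cdots\circ T_M$ and its rotations. However, the scheme applies $T_1$ first, and the proof invokes the condition for rotations of $T_M\circ\cdots\circ T_1$ [13, (51)–(52)]. The two readings agree for $M\le2$, but Section 5 shows that the printed one makes the theorem false for $M=3$. We prove the theorem with the order used in its proof. We need the condition for only one composition, and we allow an interval for $\mu$ that is twice as long. Corollary 8 and Remark 9 describe what holds under the printed condition.

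## 2. Preliminaries and Auxiliary Results

In this section, $\mathcal H$ is any real Hilbert space.

**Definition 1.** A mapping $R:\mathcal H\to\mathcal H$ is *nonexpansive* if it is $1$-Lipschitz. It is *firmly nonexpansive* if $\langle Rx-Ry,x-y\rangle\ge\|Rx-Ry\|^2$ for all $x,y\in\mathcal H$.

**Remark 2.** Besides the existence of weakly convergent subsequences of bounded sequences, we use only the following textbook facts [18].

(i) The projection $P_{\mathcal C}$ onto a nonempty closed convex set $\mathcal C$ is nonexpansive. A point $p\in\mathcal C$ equals $P_{\mathcal C}x$ exactly when $\langle x-p,w-p\rangle\le0$ for all $w\in\mathcal C$. By Banach's principle, $P_{\mathcal C}f$ has a unique fixed point for every contraction $f$.

(ii) The fixed-point set of a nonexpansive mapping on $\mathcal H$ is closed and convex.

(iii) If $G$ is maximal monotone and $\lambda>0$, then $R=I-J_\lambda^G$ is everywhere defined and firmly nonexpansive. Moreover, $Rx=0$ exactly when $0\in G(x)$.

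The next two results are known. We include their standard proofs so that no convergence theorem is taken on trust.

**Lemma 3** (see [4]). *Let $a_k,c_k\ge0$, $b_k\in\mathbb R$, and $\xi_k\in(0,1)$ satisfy*

$$a_{k+1}\le(1-\xi_k)a_k+\xi_kb_k+c_k.$$

*If $\sum\xi_k=\infty$, $\limsup b_k\le0$, and $\sum c_k<\infty$, then $a_k\to0$.*

*Proof.* Given $\varepsilon>0$, choose $m$ such that $b_k\le\varepsilon$ for $k\ge m$ and $\sum_{k\ge m}c_k\le\varepsilon$. By induction,

$$a_k\le\varepsilon+a_m\prod_{j=m}^{k-1}(1-\xi_j)+\sum_{j=m}^{k-1}c_j\qquad(k\ge m).$$

The product tends to zero, so $\limsup a_k\le2\varepsilon$. ∎

**Proposition 4** (see [3, 4]). *Let $T:\mathcal H\to\mathcal H$ be nonexpansive with $\operatorname{Fix}(T)\ne\emptyset$, let $f$ be a $\kappa$-contraction on $\mathcal H$, and assume (2). For every $x_0\in\mathcal H$, the sequence (1) converges strongly to the unique point $p$ with $p=P_{\operatorname{Fix}(T)}f(p)$.*

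*Proof.* Put $\xi_k=(1-\kappa)\alpha_k$ and $h=(f(p)-p)/(1-\kappa)$. The mapping $L_k=\alpha_kf+(1-\alpha_k)T$ is $(1-\xi_k)$-Lipschitz. It sends $x_k$ to $x_{k+1}$ and $p$ to $p+\xi_kh$, so

$$\|x_{k+1}-p-\xi_kh\|\le(1-\xi_k)\|x_k-p\|.\tag{4}$$

By induction, $\|x_k-p\|\le\max\{\|x_0-p\|,\|h\|\}$. Hence $K=\sup_k\|f(x_k)-Tx_k\|$ is finite. Since $L_k-L_{k-1}=(\alpha_k-\alpha_{k-1})(f-T)$, we have

$$\|x_{k+1}-x_k\|\le(1-\xi_k)\|x_k-x_{k-1}\|+K|\alpha_k-\alpha_{k-1}|.$$

Lemma 3 now gives $r_k:=\|x_k-Tx_k\|\le\|x_k-x_{k+1}\|+K\alpha_k\to0$.

Suppose that a subsequence of $\{x_k\}$ converges weakly to $w$. Squaring the inequality $\|x_k-Tw\|\le r_k+\|x_k-w\|$ and expanding gives

$$\|w-Tw\|^2+2\langle x_k-w,w-Tw\rangle\le r_k^2+2r_k\|x_k-w\|.$$

Passing to the limit along the subsequence yields $Tw=w$, so $\langle h,w-p\rangle\le0$ by Remark 2(i). Since $\{x_k\}$ is bounded, it follows that $\limsup\langle h,x_k-p\rangle\le0$. Finally, squaring (4) gives

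$$\|x_{k+1}-p\|^2\le(1-\xi_k)\|x_k-p\|^2+2\xi_k\langle h,x_{k+1}-p\rangle,$$

and Lemma 3 shows that $x_k\to p$. ∎

## 3. The Iterative Scheme and Its Convergence

For $k\in\mathbb Z$, let $[k]$ be the element of $\{1,\dots,M\}$ congruent to $k$ modulo $M$. We denote the set of common solutions by

$$F=\Xi\cap\bigcap_{n=1}^M\operatorname{Fix}(T_n).$$

**Iterative Scheme 5** (see [13]). Choose any $u_0\in\mathcal H_1$. With $S$ as in (3), compute for $k\ge0$

$$v_k=Su_k,\qquad u_{k+1}=\alpha_kf(u_k)+(1-\alpha_k)T_{[k+1]}v_k.\tag{5}$$

**Condition B.** $\operatorname{Fix}(T_M\circ\cdots\circ T_1)=\bigcap_{n=1}^M\operatorname{Fix}(T_n)$.

This is Bauschke's condition with the rotations omitted; their redundancy was noted by Suzuki [19]. The spectral radius of $A^*A$ is $\|A\|^2$, so the restriction on $\mu>0$ in [13] reads $\mu\|A\|^2<1$.

**Lemma 6.** *Let $\lambda,\mu>0$ and $\mu\|A\|^2<2$. Then $S$ is nonexpansive and fixes every point of $\Xi$. If $q\in\Xi$ and $\|Sx-q\|=\|x-q\|$, then $x\in\Xi$.*

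*Proof.* Let $R$ be firmly nonexpansive, $B$ bounded and linear, and $t>0$. With $d=RBx-RBy$, we have $\langle x-y,B^*d\rangle\ge\|d\|^2$, and therefore

$$\|x-y-tB^*d\|^2\le\|x-y\|^2-t(2-t\|B\|^2)\|d\|^2.$$

Put $R_i=I-J_\lambda^{G_i}$ and $V=I-\mu A^*R_2A$, so that $S=(I-R_1)V$. Apply the inequality with $(R,B,t)=(R_1,I,1)$ at the points $Vx,Vy$, and then with $(R_2,A,\mu)$ at $x,y$. This gives

$$\|Sx-Sy\|^2\le\|x-y\|^2-\mu(2-\mu\|A\|^2)\|R_2Ax-R_2Ay\|^2-\|R_1Vx-R_1Vy\|^2.\tag{6}$$

Thus $S$ is nonexpansive. Since $\Xi=\{x:R_1x=0,\ R_2Ax=0\}$, both $V$ and $S$ fix every point of $\Xi$. If $q\in\Xi$ and $\|Sx-q\|=\|x-q\|$, then (6) with $y=q$ forces $R_2Ax=0$ and $R_1Vx=0$. The first equality gives $Vx=x$, so $x\in\Xi$. ∎

**Theorem 7.** *Let $A$, $G_1$, $G_2$, $f$, and $T_1,\dots,T_M$ be as in Section 1. Assume that $F\ne\emptyset$ and that Condition B holds. Let $\lambda,\mu>0$ with $\mu\|A\|^2<2$, and let $\{\alpha_k\}$ satisfy (2). Then the sequences $\{u_k\}$ and $\{v_k\}$ of Iterative Scheme 5 converge strongly to the unique point $\bar v\in F$ with $\bar v=P_Ff(\bar v)$.*

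*Proof.* Let $\mathcal H\cong\mathcal H_1^M$ be the Hilbert space of $M$-periodic sequences $\mathbf x:\mathbb Z\to\mathcal H_1$, with $\|\mathbf x\|^2=\sum_{n=1}^M\|\mathbf x(n)\|^2$. Define $\mathbf T,\mathbf f:\mathcal H\to\mathcal H$ by

$$(\mathbf T\mathbf x)(n+1)=T_{[n+1]}S\mathbf x(n),\qquad(\mathbf f\mathbf x)(n+1)=f(\mathbf x(n)).\tag{7}$$

Shifting the index preserves the norm, so $\mathbf T$ is nonexpansive and $\mathbf f$ is a $\kappa$-contraction. Every constant sequence with value in $F$ is fixed by $\mathbf T$.

*The scheme as a diagonal.* Let $\mathbf x_0$ be the constant sequence with value $u_0$, and put $\mathbf x_{k+1}=\alpha_k\mathbf f\mathbf x_k+(1-\alpha_k)\mathbf T\mathbf x_k$. By (7),

$$\mathbf x_{k+1}(k+1)=\alpha_kf(\mathbf x_k(k))+(1-\alpha_k)T_{[k+1]}S\mathbf x_k(k).$$

This is the recursion (5), so $u_k=\mathbf x_k(k)$ for all $k\ge0$. Proposition 4 therefore gives

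$$\|u_k-\mathbf p(k)\|\le\|\mathbf x_k-\mathbf p\|\to0,\qquad\text{where }\mathbf p=P_{\operatorname{Fix}(\mathbf T)}\mathbf f\mathbf p.\tag{8}$$

*The fixed points of $\mathbf T$.* Let $\mathbf z=\mathbf T\mathbf z$, and pick $q\in F$. For every $n$,

$$\|\mathbf z(n+1)-q\|\le\|S\mathbf z(n)-q\|\le\|\mathbf z(n)-q\|.$$

A periodic nonincreasing sequence is constant, so equality holds throughout. Lemma 6 yields

$$\mathbf z(n)\in\Xi\quad\text{and}\quad\mathbf z(n+1)=T_{[n+1]}\mathbf z(n)\qquad(n\in\mathbb Z).\tag{9}$$

In particular, $\mathbf z(0)=\mathbf z(M)=T_M\cdots T_1\mathbf z(0)$. Condition B gives $\mathbf z(0)\in F$, and then (9) shows that $\mathbf z$ is constant. Hence $\operatorname{Fix}(\mathbf T)$ consists exactly of the constant sequences with value in $F$. By Remark 2(ii), $F$ is closed and convex.

*The limit.* It follows that $\mathbf p$ has a constant value $\bar v\in F$. By (8), $\|v_k-\bar v\|\le\|u_k-\bar v\|\to0$. For the projection in (8), Remark 2(i) reads $M\langle f(\bar v)-\bar v,w-\bar v\rangle\le0$ for all $w\in F$. Thus $\bar v$ is the unique fixed point of $P_Ff$. ∎

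## 4. Consequences

Condition B was used only after (9), so the proof also describes the scheme when this condition fails.

**Corollary 8.** *Assume all the hypotheses of Theorem 7 except Condition B. Let $\mathcal Z$ be the set of $M$-periodic sequences satisfying (9). Then $\mathcal Z$ is nonempty, closed, and convex, and*

$$\|u_k-\mathbf p(k)\|\to0,\qquad\|v_k-\mathbf p(k)\|\to0,$$

*where $\mathbf p$ is the unique solution of $\mathbf p=P_{\mathcal Z}\mathbf f\mathbf p$.*

*Proof.* We showed above that $\emptyset\ne\operatorname{Fix}(\mathbf T)\subset\mathcal Z$. The reverse inclusion holds because $S$ fixes every point of $\Xi$. Now use Remark 2(ii), (8), and $S\mathbf p(k)=\mathbf p(k)$. ∎

**Remark 9.** Suppose that Condition B is replaced by Condition C exactly as printed in [13]. That is, $T_1\circ\cdots\circ T_M$ and all its rotations have fixed-point set $\bigcap_n\operatorname{Fix}(T_n)$. For $M\le2$, this includes Condition B. For arbitrary $M$, relabelling the mappings shows that the conclusion of Theorem 7 holds when they are visited in the order $T_M,\dots,T_1$. When they are visited in the order $T_1,\dots,T_M$, Corollary 8 applies.

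We next recover the application to the split feasibility problem.

**Corollary 10.** *Let $\mathcal C\subset\mathcal H_1$ and $\mathcal D\subset\mathcal H_2$ be closed and convex, and suppose that $E=\mathcal C\cap A^{-1}(\mathcal D)\cap\bigcap_n\operatorname{Fix}(T_n)$ is nonempty. Assume Condition B, (2), $\mu>0$, and $\mu\|A\|^2<2$. Then the sequences (5) with $S=P_{\mathcal C}[I+\mu A^*(P_{\mathcal D}-I)A]$ converge strongly to the unique point $\bar v$ with $\bar v=P_Ef(\bar v)$.*

*Proof.* The normal cone operators of $\mathcal C$ and $\mathcal D$ are maximal monotone, with resolvents $P_{\mathcal C}$ and $P_{\mathcal D}$ [18]. Take them as $G_1$ and $G_2$ in Theorem 7. ∎

**Remark 11.** For $M=1$, Condition B is automatic, and Theorem 7 gives the convergence of the scheme of Kazmi and Rizvi [12]. For general $M$, our reduction uses (2), which is exactly the assumption on $\{\alpha_k\}$ in [13]. We make no claim under Bauschke's weaker assumption $\sum_k|\alpha_{k+M}-\alpha_k|<\infty$.

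## 5. Numerical Example

The following example illustrates Theorem 7 and Corollary 8, and shows that the order of composition matters. Let $\mathcal H_1=\mathcal H_2=\mathbb R$, $A=I$, $G_1=G_2=0$, $\lambda=1$, and $\mu=1/2$. Then $S=I$ and $\Xi=\mathbb R$. Take $f\equiv1$, $\alpha_k=1/(k+2)$, $u_0=0$, and

$$T_1x=\max\{x,0\},\qquad T_2x=-x,\qquad T_3x=\max\{-x,0\}.$$

Here $F=\{0\}$, and the compositions $T_1T_2T_3$, $T_3T_1T_2$, and $T_2T_3T_1$ all vanish identically. Thus every printed hypothesis of [13, Theorem 12] holds. Condition B fails, because $T_3T_2T_1=T_1$ fixes every point of $[0,\infty)$.

The mappings are positively homogeneous, so $y_k=(k+1)u_k$ satisfies $y_{k+1}=1+T_{[k+1]}y_k$. By induction, $(y_{3j},y_{3j+1},y_{3j+2})=(j,j+1,-j)$. Consequently,

$$(u_{3j},u_{3j+1},u_{3j+2})=\Bigl(\frac{j}{3j+1},\frac{j+1}{3j+2},\frac{-j}{3j+3}\Bigr)\longrightarrow\Bigl(\frac13,\frac13,-\frac13\Bigr),$$

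and $\{u_k\}$ does not converge. This agrees with Corollary 8. Listed at the indices $0,1,2$, the elements of $\mathcal Z$ are the triples $(t,t,-t)$ with $t\ge0$, and the one nearest to $(1,1,1)$ has $t=1/3$.

Now let $\{\tilde u_k\}$ be generated from the same data by visiting the mappings in the order $T_3,T_2,T_1$. Condition B holds for this order. The same substitution gives, for $j\ge1$,

$$(\tilde u_{3j},\tilde u_{3j+1},\tilde u_{3j+2})=\Bigl(\frac1{3j+1},\frac1{3j+2},0\Bigr).$$

Hence $\tilde u_k\to0$, as Theorem 7 asserts. Table 1 compares the two sequences.

**Table 1.** Iterates for the two orders, rounded to four decimals.

| $j$ | $u_{3j}$ | $u_{3j+1}$ | $u_{3j+2}$ | $\tilde u_{3j}$ | $\tilde u_{3j+1}$ | $\tilde u_{3j+2}$ |
|---|---|---|---|---|---|---|
| 1 | 0.2500 | 0.4000 | −0.1667 | 0.2500 | 0.2000 | 0 |
| 10 | 0.3226 | 0.3438 | −0.3030 | 0.0323 | 0.0313 | 0 |
| 100 | 0.3322 | 0.3344 | −0.3300 | 0.0033 | 0.0033 | 0 |
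| 1000 | 0.3332 | 0.3334 | −0.3330 | 0.0003 | 0.0003 | 0 |
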